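# Onset of the Asymptotic Regime for the Marginal Likelihood in Singular Models

Claude

*Autonomous unpublished manuscript*

Watanabe's expansion $-\lambda\log n+(m-1)\log\log n$ describes the log marginal likelihood of a singular model up to a bounded remainder, but it does not say how large that remainder is. Plummer, Bhattacharya, Pati and Yang observed a range of sample sizes, growing with the dimension, in which the mean-field evidence lower bound (ELBO) is the better approximation. In this article, we ask how late the asymptotic regime can begin. For a polynomial loss and prior in $d$ variables, of degree $D$ and with integer coefficients bounded by $2^\tau$, we prove that the remainder lies between $-\tau D^{O(d^3)}$ and $\tau D^{O(d)}$ at every sample size $n\ge3$. No assumption is made on the singularities. Remainders of size $\tau D^{\Omega(d)}$ occur with both signs. Consequently, the real log canonical threshold $\lambda$ is visible in the evidence by a sample size doubly exponential in a polynomial of $d$, and the multiplicity $m$ by a triply exponential one. Models of degree six show that neither number of exponentials can be reduced, and in these models the ELBO stays within $O(d)$ of the log evidence throughout the delay.

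## 1. Introduction

Bayesian model comparison rests on the marginal likelihood, or evidence, which can rarely be evaluated exactly. Variational inference replaces the logarithm of the integral of an unnormalized posterior $\gamma$ by the lower bound

$$\mathrm{ELBO}(\rho)=\mathbb E_\rho[\log\gamma]-\mathbb E_\rho[\log\rho],$$

and the mean-field method maximizes this bound over product densities $\rho$. Singular learning theory [2, 3] offers a different substitute. After normalization by the true likelihood, the log evidence equals

$$-\lambda\log n+(m-1)\log\log n \tag{1.1}$$

up to a bounded remainder. Here $\lambda$ is the real log canonical threshold (RLCT) and $m$ is its multiplicity.

Plummer et al. [1] compared the two substitutes numerically for models in standard form, with dimensions up to 20. The ELBO was the more accurate one over a long initial range of sample sizes, and this range lengthened with the dimension. Their experiment suggests a basic question: *for a model of a given size, how late can the asymptotic regime begin?* Watanabe's proof does not answer it. Its remainder is assembled from the charts of a resolution of singularities, and the complexity bound for resolution in [4] is not bounded by any fixed tower of exponentials in the dimension.

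In this work, we answer the question for polynomial models. Theorem 3.1 bounds the remainder in (1.1), uniformly in $n$, by a single exponential in a polynomial of the dimension. The bound depends only on the dimension, the degree and the size of the coefficients. It gives two different waiting times, a doubly exponential one for $\lambda$ and a triply exponential one for $m$. Proposition 4.2 shows that both kinds of delay occur. For example, there is a model with ten parameters, degree six, coefficients at most four and $m=2$ whose evidence shows no $\log\log n$ term until $n$ is about $\exp(2^{243})$. Standard forms are much better behaved, with a remainder nearly linear in $d$.

Previous work gives either the correct exponents or explicit constants. Bhattacharya et al. [5] prove two-sided bounds of the correct order for standard forms, with constants that depend on the model. Wei and Lau [6] bound the variational gap in terms of an unknown resolution map. Lin et al. [7] study the leading constant of the volume of a sublevel set through integral formulas. The sublevel set estimates of Carbery and Wright [8] and of Loi and Pham [9] apply to general polynomials, but their exponents are in general different from $\lambda$. Sergeant-Perthuis et al. [10] compute local RLCTs in two dimensions, which does not control the remainder. To our knowledge, Theorem 3.1 is the first two-sided bound for arbitrary polynomial singularities with the exact pair $(\lambda,m)$ and with constants controlled by the size of the model.

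Several ideas in the proof come from elsewhere. Lairez et al. [11] compute volumes recursively from differential equations for their slices. We construct such equations by the counting argument of Lipshitz [12], and continue the zeta function by a recurrence in the manner of Bernstein [13]. Lemma 3.3 is related to Bernstein inequalities for analytic families [14], and our use of initial forms follows real tropical geometry [15]. The main new step is to show that the singular points of the slice equations locate the part of the parameter space responsible for $(\lambda,m)$ precisely enough to bound its size from below.

Section 2 fixes notation and states the results that we use. Section 3 presents the main theorem and its consequences. Section 4 treats standard forms and the models with a late onset. Section 5 discusses what remains open, and the Appendix contains the remaining proofs.

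## 2. Background

### 2.1. Problem Setup and Notation

Let $d\ge1$, $D\ge2$, $\tau\ge1$ and $\mathcal W=[0,1]^d$. We write $\mathcal M(d,D,\tau)$ for the set of pairs $(K,\varphi)$ of nonzero polynomials in $\mathbb Z[w_1,\dots,w_d]$ such that:

- both have degree at most $D$ and coefficients of absolute value at most $2^\tau$;
- both are nonnegative on $\mathcal W$, and $K$ has a zero in $\mathcal W$.

The function $K$ represents the Kullback–Leibler divergence from the true distribution, and $\varphi$ is an unnormalized prior. Some arithmetic condition is needed for a uniform bound, as the family $K(w)=\epsilon w^2$ shows. As in [1, 5], we study the deterministic evidence

$$\mathcal Z(n)=\int_{\mathcal W}e^{-nK(w)}\varphi(w)\,dw$$

for real $n\ge3$. Random data and non-polynomial losses are discussed in Section 3.2.

For a nonzero integer polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. We call $1+\log\|P\|$ its *height*. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Constants in $\lesssim$ and $\asymp$ may depend on the model in an unspecified way.

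### 2.2. Singular Models

The zeta function $\zeta(s)=\int_{\mathcal W}K^s\varphi\,dw$ extends meromorphically to $\mathbb C$, and its poles are negative rational numbers [3, 16]. The largest pole is $-\lambda$, and its order is $m\le d$. The prior mass of a sublevel set satisfies

$$V(t):=\int_{\{w\in\mathcal W:\,K(w)<t\}}\varphi\,dw\ \asymp\ t^\lambda\big(\log(1/t)\big)^{m-1}\qquad(t\to0); \tag{2.1}$$

see [3, 7]. A cube of side proportional to $t$ at a zero of $K$ lies in $\{K<t\}$ and has prior mass $\gtrsim t^{d+D}$. Hence $\lambda\le d+D$.

Our object of study is the remainder

$$R(n)=\log\mathcal Z(n)+\lambda\log n-(m-1)\log\log n .$$

### 2.3. Tools

We use the following published results.

**(F1) Siegel's lemma** [17, Lemma 2.9.1]. Consider $M$ homogeneous linear equations in $U\ge2M$ unknowns, with integer coefficients bounded by $A\ge1$. They have a nonzero integer solution with entries bounded by $UA$.

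**(F2) Roots** [18, Chapters 2 and 10]. The roots of an integer polynomial of degree $\delta$ and height $\beta$ have modulus at most $e^\beta$. Distinct roots are at distance at least $\exp(-O(\delta^2+\delta\beta))$. Distinct real roots of a nonzero real polynomial give different sign vectors to its derivatives (Thom's lemma).

**(F3) Quantifier elimination** [18, Theorem 14.16]. Let $E\subset\mathbb R^\ell$ be the projection of a subset of $\mathbb R^{k+\ell}$ defined by sign conditions on $r$ integer polynomials. Suppose their degrees are at most $\delta\ge2$ and their heights are at most $\beta\ge\log r$. Then membership in $E$ is determined by the signs of $(r\delta)^{O(k\ell)}$ nonzero integer polynomials of degree $\delta^{O(k)}$ and height $\beta\delta^{O(k\ell)}$.

**(F4) Volumes of fibers** [19], [20, Theorem 1.3]. A function is *constructible* if it is a polynomial in globally subanalytic functions and logarithms of positive globally subanalytic functions. The volume of the fibers of a bounded semialgebraic set under a coordinate projection is constructible.

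**(F5) Preparation** [21], in the form of [20, Theorem 2.4]. Given finitely many globally subanalytic functions of $(v,\xi)\in\mathbb R^k\times(0,1)$, there is a finite partition of the domain into cylinders. The fibers of each cylinder in $\xi$ are either points or open intervals. On each cylinder with interval fibers there is a center $\theta(v)$ such that each function has the form

$$a(v)\,|\xi-\theta(v)|^r\,U(\psi(v,\xi)),\qquad \psi=\big(a_l(v)|\xi-\theta(v)|^{r_l}\big)_l .$$

Here the exponents are rational, $\psi$ is bounded, and $U$ is analytic and nonvanishing near the closure of the image of $\psi$. Moreover, either $\theta\equiv0$, or $\xi/2\le\theta(v)\le2\xi$ throughout the cylinder.

## 3. Size of the Remainder

### 3.1. A Bound at Every Sample Size

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $(K,\varphi)\in\mathcal M(d,D,\tau)$ and every $n\ge3$,*

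$$-\tau D^{Cd^3}\ \le\ R(n)\ \le\ \tau D^{Cd}.$$

The proof has three steps. First, we find differential equations of controlled size for the slices of a sublevel set, and these give the upper bound. They do not give the lower bound directly, since a linear differential equation does not prevent the coefficient of its leading solution from being extremely small. Second, we build coordinate charts of low degree from the singular points of the equations. Third, we show that one of these charts contains, in logarithmic coordinates, a translated cone that carries the pair $(\lambda,m)$.

The argument that such a cone exists involves unspecified constants. They are used only to select the cone. The constants in the final bound come from the degree and height of the chart.

#### 3.1.1. Differential Equations for Slices

We absorb the prior into an extra coordinate. Put $p=d+1$, write $x_0=t$ and $(x_1,\dots,x_d)=w$, and define the bounded open set

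$$S=\big\{(x_0,\dots,x_p):\ 0<t<1,\ \ w\in(0,1)^d,\ \ K(w)<t,\ \ 0<x_p<\varphi(w)\big\}.$$

Write $x_{\le i}=(x_0,\dots,x_i)$ and $x_{<i}=x_{\le i-1}$. Let $V_i(x_{\le i})$ be the volume of the fiber of $S$ over $x_{\le i}$. Thus $V_p=\mathbf 1_S$, $V_{i-1}=\int V_i\,dx_i$, and $V_0=V$ on $(0,1)$.

**Lemma 3.1.** *For each $0\le i\le p$ there is a nonzero operator $L_i=\sum_b a_{i,b}(x_{\le i})\,\partial_i^b$ such that $L_iV_i=0$ in the sense of distributions on $\mathbb R^{i+1}$. Its order is $D^{O(d)}$, and its coefficients are integer polynomials of degree $D^{O(d)}$ and height $\tau D^{O(d)}$.*

The equation for $i=0$ becomes a recurrence for the zeta function, which yields the upper bound.

**Lemma 3.2.** *For all $n\ge3$, we have $R(n)\le\tau D^{O(d)}$.*

The proofs are in Appendices A.1 and A.2.

#### 3.1.2. Triangular Charts

Let $\Delta_i(x_{\le i})$ be the leading coefficient of $L_i$. As a function of $x_i$, the slice volume $V_i$ extends holomorphically to any disc that has a real center and contains no zero of $\Delta_i$. The next lemma, proved in Appendix A.3, shows that it cannot have a spike at the center of such a disc.

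**Lemma 3.3.** *Let $f$ be constructible on $\mathbb R^k\times\mathbb R$. There is a constant $A$ such that, whenever $f(v,\cdot)$ agrees almost everywhere on $(0,1)$ with a function $F$ holomorphic in the unit disc,*

$$|F(0)|\le A\int_0^1|f(v,\xi)|\,d\xi .$$

We therefore center coordinates at the real parts of the zeros of $\Delta_i$. For $1\le i\le p$, put $\tilde\Delta_i=x_i\Delta_i$ and

$$P_i(x_{<i},c)=\operatorname{Res}_X\big(\tilde\Delta_i(x_{<i},X),\ \tilde\Delta_i(x_{<i},2c-X)\big).$$

This polynomial has degree $D^{O(d)}$ and height $\tau D^{O(d)}$. For almost every $x_{<i}$ it is a nonzero polynomial in $c$, whose roots are the midpoints of pairs of roots of $\tilde\Delta_i$. These include $0$ and the real part of every root of $\Delta_i$.

Prescribe signs, not all zero, for the derivatives $\partial_c^kP_i$, $k\ge1$. By Thom's lemma, this selects at most one real root $c_i(x_{<i})$. A *chart* consists of such a choice and a sign $\epsilon_i=\pm1$ for each $i$. There are finitely many charts. Each gives a partially defined map $(t,y)\mapsto(t,x_1,\dots,x_p)$ by

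$$x_i=c_i(x_{<i})+\epsilon_iy_i,\qquad 1\le i\le p. \tag{3.1}$$

For fixed $t$, this map is injective and, by Fubini's theorem, preserves Lebesgue measure. The *domain* of the chart is the bounded set

$$T=\big\{(t,y)\in(0,\infty)^{p+1}:\ \text{(3.1) is defined, its value is in }S,\text{ and }y_i\le x_i\text{ for all }i\big\}.$$

This set is described using $p$ existential quantifiers. By (F3), membership in $T$ is determined by the signs of a family $\mathcal Q_T$ of $D^{O(d^3)}$ nonzero integer polynomials. Their degrees are at most some $N_1=D^{O(d^2)}$, and their heights are $\tau D^{O(d^3)}$.

#### 3.1.3. Cones and the Lower Bound

Write $Y=(t,y)=e^{-z}$ coordinatewise, with $z=(z_0,\dots,z_p)$. Let $\mathcal N=\mathbb Z^{p+1}\cap[-N_1,N_1]^{p+1}$. The signs of the linear forms $\nu\cdot z$, $\nu\in\mathcal N$, partition $\mathbb R^{p+1}$ into finitely many relatively open cones $\sigma$. Each closure $\bar\sigma$ lies in an orthant. By Cramer's rule, it is generated by integer vectors with entries at most $p!\,N_1^p=D^{O(d^3)}$ in absolute value.

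For $Q=\sum_\alpha q_\alpha Y^\alpha$ in $\mathcal Q_T$, let $Q_\sigma$ be the sum of those nonzero terms for which $\alpha\cdot z$ is smallest when $z\in\sigma$. Call $\sigma$ *admissible* for $T$ if there are $a\in(0,\infty)^{p+1}$ and $Y\in T$ with

$$\operatorname{sign}Q_\sigma(a)=\operatorname{sign}Q(Y)\ne0\qquad\text{for all }Q\in\mathcal Q_T .$$

**Lemma 3.4.** *If $\sigma$ is admissible for $T$, there are $B=\tau D^{O(d^3)}$ and $b\in[-B,B]^{p+1}$ such that*

$$e^{-z}\in T\qquad\text{for all }z\in b+\bar\sigma+[-e^{-B},e^{-B}]^{p+1}.$$

Since $T$ is bounded, an admissible cone lies in $[0,\infty)^{p+1}$. If also $z_0>0$ on $\sigma$, define

$$\lambda_\sigma=\min\{z_1+\dots+z_p:\ z\in\bar\sigma,\ z_0=1\},\qquad \ell_\sigma(z)=z_1+\dots+z_p-\lambda_\sigma z_0 .$$

Then $\ell_\sigma\ge0$ on $\bar\sigma$. Let $F_\sigma$ be the face on which $\ell_\sigma$ vanishes, and put $m_\sigma=\dim F_\sigma$. Every nonzero point of $F_\sigma$ has $z_0>0$.

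**Lemma 3.5.** *For every such cone there is $B=\tau D^{O(d^3)}$ such that, for $0<t\le e^{-B}$,*

$$V(t)\ge e^{-(1+\lambda_\sigma)B}\;t^{\lambda_\sigma}\big(\log(1/t)\big)^{m_\sigma-1}.$$

**Lemma 3.6.** *Some chart has an admissible cone $\sigma$, with $z_0>0$ on $\sigma$, for which $(\lambda_\sigma,m_\sigma)=(\lambda,m)$.*

These lemmas are proved in Appendices A.4–A.6.

*Proof of Theorem 3.1.* The upper bound is Lemma 3.2. For the lower bound, apply Lemma 3.5 to the cone of Lemma 3.6, with $t=e^{-B}/n$. Since $nK<1$ on $\{K<t\}$,

$$\mathcal Z(n)\ge e^{-1}V(t)\ge e^{-1-(1+2\lambda)B}\,n^{-\lambda}(\log n)^{m-1}.$$

The result follows because $\lambda\le d+D$. □

### 3.2. Consequences for the RLCT and the Multiplicity

Plummer et al. [1] estimate the coefficients in (1.1) by regression across sample sizes. A two-point version of this procedure, applied to the evidence, is

$$\hat\lambda(n)=\frac{\log\mathcal Z(n)-\log\mathcal Z(n^2)}{\log n},\qquad \hat m(n)=1+\frac{2\log\mathcal Z(n)-\log\mathcal Z(n^2)}{\log\log n}.$$

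Substituting Theorem 3.1 into these formulas gives the two waiting times.

**Corollary 3.1.** *There is $B=\tau D^{O(d^3)}$ such that, for every model in $\mathcal M(d,D,\tau)$ and every $0<\delta<1$,*

$$|\hat\lambda(n)-\lambda|\le\delta\ \text{ for } n\ge\exp(B/\delta),\qquad |\hat m(n)-m|\le\delta\ \text{ for } n\ge\exp\exp(B/\delta).$$

The proof also gives a mean-field guarantee of the kind obtained for standard forms in [1, 5], now with a controlled constant and with (3.1) in place of a resolution map.

**Corollary 3.2.** *For every $n\ge3$ there are a chart and a value of $t$ such that, in the coordinates $(y_1,\dots,y_d)$, some product of uniform distributions has $\mathrm{ELBO}\ge-\lambda\log n-\tau D^{O(d^3)}$.*

*Proof.* Take the cone of Lemma 3.6, with $b$ and $B$ from Lemma 3.4, and put $t=e^{-B}/n$. Choose $z\in b+F_\sigma$ with $z_0=\log(1/t)$. Lemma 3.4 gives intervals $I_i$, of length at least $e^{-z_i-B}$, such that $\{t\}\times I_1\times\dots\times I_p\subset T$. On the image of $I_1\times\dots\times I_d$ we have $nK<1$ and $\varphi\ge|I_p|$. The uniform distribution on this box therefore has ELBO at least

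$$-1+\sum_{i=1}^p\log|I_i|\ \ge\ -\lambda\log n-\tau D^{O(d^3)}.\qquad\square$$

Two extensions follow by comparison. First, suppose that the loss and prior of a model are within a factor $A\ge1$ of a pair $(K,\varphi)\in\mathcal M(d,D,\tau)$. Its evidence then lies between $\mathcal Z(An)/A$ and $A\,\mathcal Z(n/A)$. So Theorem 3.1 holds for $n\ge3A$, with an additional error $O((d+D)\log A)$.

Second, consider $n$ observations from the model $N(f(w),\tfrac12I_r)$ with true mean zero, so that $K=|f|^2$. The log likelihood ratio is $2\sqrt n\,\xi\cdot f-n|f|^2$, where $\chi=2|\xi|^2$ has the $\chi^2_r$ distribution. Since $2\sqrt n\,|\xi\cdot f|\le\chi+n|f|^2/2$, the normalized random evidence lies between $e^{-\chi}\mathcal Z(3n/2)$ and $e^{\chi}\mathcal Z(n/2)$. Thus Theorem 3.1 holds for the random evidence when $n\ge6$, with an additional error $\chi+O(d+D)$.

## 4. Early and Late Onset

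### 4.1. Standard Forms

The models used in the comparison of [1] have a small remainder.

**Proposition 4.1.** *If $K$ and $\varphi$ are monomials of degree at most $D$ with coefficient one, then $|R(n)|=O((d+D)\log(d+D))$ for all $n\ge3$.*

The proof is in Appendix A.7. For standard forms, a singly exponential sample size is therefore enough to reveal $\lambda$.

### 4.2. Two Models with a Late Onset

We use the classical device of producing a very small number by repeated powering. Fix integers $k\ge1$, $q\ge3$ and $H\ge2$, and put

$$K_0(a)=(Ha_1-1)^2+\sum_{j=1}^{k-1}(a_{j+1}-a_j^q)^2,\qquad \varepsilon=H^{-q^{k-1}}.$$

The unique zero of $K_0$ has $a_k=\varepsilon$. Take $\varphi=1$ and consider

$$K_1=K_0(a)+a_k^2u_1^2,\qquad K_2=K_0(a)+u_4^2\,(u_1^2+u_2^2+u_3^2-a_k^2)^2 .$$

The dimensions are $d=k+1$ and $d=k+4$. In both cases $D=2q$ and $\tau=2\log_2H$. Both losses are sums of squares, so they arise from Gaussian models as in Section 3.2.

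**Proposition 4.2.** *For all $n\ge3$, the evidences of these models satisfy*

$$\log\mathcal Z_1(n)=-\tfrac k2\log n-\log(1+\varepsilon\sqrt n)-\log H+O(d),$$

$$\log\mathcal Z_2(n)=-\tfrac{k+1}2\log n+\log(1+\varepsilon\log n)-\log H+O(d).$$

*The optimal mean-field ELBO in the original coordinates is within $O(d)$ of $\log\mathcal Z_1(n)$ for all $n\ge3$. For the second model it is within $O(d)$ of $\log\mathcal Z_2(n)$ for $3\le n\le e^{1/\varepsilon}$.*

The proof is in Appendix A.8. Both models have $\lambda=(k+1)/2$, and their multiplicities are $1$ and $2$. For large $n$, their remainders are

$$R_1(n)=(q^{k-1}-1)\log H+O(d),\qquad R_2(n)=-(q^{k-1}+1)\log H+O(d).$$

Thus remainders of size $\tau D^{\Omega(d)}$ occur with both signs. In particular, the upper bound in Theorem 3.1 is optimal up to the value of $C$.

Now take $H=2$ and $q=3$, so that the degree is six and the coefficients are at most four. As $d\to\infty$,

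$$\hat\lambda(n)=\lambda-\tfrac12+o(1)\quad\text{for }K_1\text{ at }n=2^{3^{d-2}},$$

$$\hat m(n)=m-1+o(1)\quad\text{for }K_2\text{ at }n=\exp\big(2^{3^{d-5}}\big).$$

Neither waiting time in Corollary 3.1 can therefore be shortened by one exponential. The second model also qualifies the observation in [1] that the ELBO misses the $\log\log n$ term: the evidence itself can lack this term up to a triply exponential sample size.

## 5. Conclusion

For polynomial models with arbitrary singularities, we have shown the following.

1. The remainder in Watanabe's expansion is at most singly exponential in a polynomial of the dimension, uniformly in the sample size.
2. In the worst case, the RLCT takes a doubly exponential sample size to appear, and the multiplicity takes a triply exponential one.
3. The mean-field ELBO can remain accurate during the whole of either delay.

Some questions remain open. The upper bound on the remainder has the optimal form $\tau D^{\Theta(d)}$. For negative remainders, a gap remains between the exponent $O(d^3)$ of the theorem and the exponent $\Omega(d)$ of the example. Our extension to random data covers Gaussian mean models, and a general version would need comparable control of the empirical process. Finally, the examples of Section 4.2 were designed to be slow. It would be useful to know whether mixture models and neural networks with well-conditioned true parameters have polynomial remainders, as standard forms do.

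## A. Appendix

### A.1. Proof of Lemma 3.1

Put $G=(x_0-K)\,x_p\,(\varphi-x_p)$ and $\pi_j=x_j(1-x_j)$ for $0\le j\le d$. The polynomial $g=G\prod_j\pi_j$ is positive on $S$ and vanishes on $\partial S$. Consider the $N^{p+3}$ operators

$$\mathcal O=s^e\,\partial_{i+1}^{\beta_{i+1}}\cdots\partial_p^{\beta_p}\;x_0^{\alpha_0}\cdots x_i^{\alpha_i}\,\partial_i^b,$$

where every exponent lies in $\{0,\dots,N-1\}$.

Applying $\partial_j$ to an expression $E\,G^{s-a}\prod_l\pi_l^{s-a_l}$, with $E\in\mathbb Z[s,x]$, gives an expression of the same form. The integer $a$ increases by one, as does $a_j$ if $j\le d$. The degree of $E$ increases by $O(D)$. At each of the at most $(p+1)N$ differentiations, $\|E\|$ is multiplied by at most $\|G\|(dDN)^{O(1)}$. Hence, on $S$,

$$\mathcal O g^s=E_{\mathcal O}(s,x)\;G^{s-(p+1)N}\prod_j\pi_j^{s-N},$$

where $E_{\mathcal O}$ has degree $O(dDN)$ and height $O\big(dN(\tau+d\log D+\log N)\big)$.

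The polynomials $E_{\mathcal O}$ have $p+2$ variables. By the inequality $\binom ab\le(ea/b)^b$, they involve at most $(C_0DN)^{p+2}$ monomials in total, for an absolute integer $C_0$. Take $N=2(C_0D)^{p+2}=D^{O(d)}$. Then the linear system $\sum c_{\mathcal O}E_{\mathcal O}=0$ has at least twice as many unknowns as equations. By (F1), it has a nonzero integer solution with $|c_{\mathcal O}|\le\exp(\tau D^{O(d)})$. Put $L(s)=\sum c_{\mathcal O}\mathcal O$.

For large real $s$, the function $g^s\mathbf 1_S$ has continuous derivatives on $\mathbb R^{p+1}$ up to the order of $L(s)$, and they vanish outside $S$. Therefore $L(s)(g^s\mathbf 1_S)=0$. The pairing of this distribution with a test function is holomorphic for $\operatorname{Re}s>0$, so it vanishes for all $s>0$. Divide by the lowest power of $s$ occurring in $L(s)$ and let $s\downarrow0$. This gives

$$\sum_\beta\partial_{>i}^\beta\,L_\beta(x_{\le i},\partial_i)\,\mathbf 1_S=0,$$

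where not all $L_\beta$ are zero.

Choose $\beta$ of smallest total degree with $L_\beta\ne0$. Since $S$ is bounded, we may test the last identity against $\psi(x_{\le i})\,x_{>i}^\beta$, for any test function $\psi$. Every other multi-index that occurs annihilates $x_{>i}^\beta$. We obtain $\beta!\,\langle L_\beta V_i,\psi\rangle=0$, so $L_i=L_\beta$ has the required properties. □

### A.2. Proof of Lemma 3.2

In this proof, $B$ denotes a quantity $\tau D^{O(d)}$ that may increase from line to line. Let $M(s)=\int_0^1V(t)t^{s-1}dt$. The function

$$sM(s)=\int_{\{K<1\}}(1-K^s)\varphi\,dw$$

differs from $-\zeta(s)$ by an entire function and vanishes at $s=0$. Hence $M$ is meromorphic, with the same poles and orders as $\zeta$.

**A recurrence.** Write $L_0=\sum c_{ab}t^a\partial_t^b$ with $a,b<N$. For $\operatorname{Re}s>N$, pair the equation $L_0V_0=0$ with the $C^N$ function $t_+^s$. This gives

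$$\sum_{a,b}(-1)^bc_{ab}\,(s+a)(s+a-1)\cdots(s+a-b+1)\,M(s+a-b+1)=0.$$

For a fixed value of $a-b$, the polynomial factors have distinct degrees and cannot cancel. After an integer shift of $s$, we obtain an identity of meromorphic functions

$$\sum_{j=0}^{2N}r_j(s)M(s+j)=0,\qquad r_0\ne0,$$

where the $r_j$ are integer polynomials with degree at most $N$ and $\|r_j\|\le e^B$.

Let $J=d+D+2$ and $\Pi(s)=\prod_{k=0}^{J-1}r_0(s+k)$. Using the recurrence $J$ times expresses $\Pi(s)M(s)$ as a combination of the $M(s+j)$ with $j\ge J$. The coefficients are polynomials of degree at most $JN$ and total norm at most $e^B$. We have $|M|\le\int\varphi$ on $\operatorname{Re}s\ge1$, and $\lambda\le J-2$. Therefore

$$|\Pi(s)M(s)|\le e^B(1+|s|)^{JN}\qquad\text{for }\operatorname{Re}s\ge-\lambda-1. \tag{A.1}$$

**Choice of contours.** By (F2), distinct roots of $\Pi$ are at distance at least $\eta=e^{-B}$. By (A.1), every pole of $M$ with $\operatorname{Re}s>-\lambda-1$ is a root of $\Pi$. In particular $-\lambda$ is a root, so $|\Pi|\ge(\eta/2)^{JN}$ on the circle $|s+\lambda|=\eta/2$.

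Since $\Pi$ has at most $JN$ roots, we can choose $\kappa\in[\eta/4,\eta/2]$ such that the line $\operatorname{Re}s=-\lambda-\kappa$ is at distance at least $\eta/(10JN)$ from all of them. On both the circle and the line, (A.1) gives

$$|M(s)|\le e^B(1+|s|)^{JN}.$$

The poles of $M$ are real, so $-\lambda$ is the only pole to the right of the line.

**Mellin inversion.** We have

$$n\int_0^1e^{-nt}V(t)\,dt=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}\Gamma(1-s)\,n^sM(s)\,ds .$$

In the strip $-\lambda-1\le\operatorname{Re}s\le1/2$, Stirling's formula and the functional equation give

$$|\Gamma(1-s)|\le e^{O(J\log J)}(1+|s|)^{J+1}e^{-|\operatorname{Im}s|}.$$

We may therefore move the contour to $\operatorname{Re}s=-\lambda-\kappa$. The new integral is at most $e^Bn^{-\lambda}$ in absolute value. The residue at $-\lambda$ is

$$n^{-\lambda}\sum_{k=1}^m\gamma_k\frac{(\log n)^{k-1}}{(k-1)!},$$

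where $\gamma_k$ is the coefficient of $(s+\lambda)^{-k}$ in $\Gamma(1-s)M(s)$. Cauchy's estimate on the circle gives $|\gamma_k|\le e^B$.

Finally,

$$\mathcal Z(n)\le n\int_0^1e^{-nt}V(t)\,dt+e^{-n}\int\varphi,$$

and $e^{-n}\le(\lambda/e)^\lambda n^{-\lambda}$. Hence $\mathcal Z(n)\le e^Bn^{-\lambda}(\log n)^{m-1}$. □

### A.3. Proof of Lemma 3.3

Suppose that the lemma fails. Then there are parameters $v_j$ whose holomorphic extensions satisfy $|F_j(0)|>j\int_0^1|F_j|$.

**A common formula near zero.** Apply (F5) to the subanalytic functions occurring in $f$. Pass to a subsequence along which the same cylinders meet the fiber over $v_j$ and all endpoints of their fibers converge. The finitely many limiting intervals cover $[0,1]$. Hence one cylinder has fibers $(\alpha_j,\beta_j)$ with $\alpha_j\to0$ and $\beta_j\to\beta>0$. The inequalities $\xi/2\le\theta\le2\xi$ cannot hold throughout such fibers, so the center of this cylinder is zero.

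Expanding products and logarithms, we find that on this cylinder $f$ is a finite sum

$$f(v,\xi)=\sum_hg_h(v)\,\xi^{\rho_h}(\log\xi)^{e_h}\,U_h(\psi),\qquad\psi=\big(a_l(v)\xi^{r_l}\big)_l .$$

Here the $e_h$ are nonnegative integers, $\psi$ is bounded, and each $U_h$ is analytic near the closure of the image of $\psi$.

Evaluating $\psi$ at $\xi=\beta/2$ shows that the $a_l(v_j)$ are bounded. We may assume that $a(v_j)\to a^*$. If $r_l<0$, then boundedness of $\psi$ and $\alpha_j\to0$ force $a_l^*=0$. Thus $(a_l^*\xi^{r_l})_l$ has a limit $\psi^*$ as $\xi\to0$, and $\psi^*$ belongs to the closure of the image. Each $U_h$ extends holomorphically to a fixed open polydisc about $\psi^*$.

Choose a real $z^*<\log\beta-5$ so negative that $(a_l^*e^{r_lz})_l$ lies in this polydisc for all $z$ in the closed disc $\Omega=\{|z-z^*|\le5\}$. Since $F_j\not\equiv0$, the vector $g(v_j)$ is nonzero. We may assume that $\gamma_j=g(v_j)/|g(v_j)|$ converges to some $\gamma^*$. Write $\omega=(\gamma,a)$ and $\omega^*=(\gamma^*,a^*)$. The function

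$$\mathcal G(\omega,z)=\sum_h\gamma_h\,e^{\rho_hz}z^{e_h}\,U_h\big((a_le^{r_lz})_l\big)$$

is holomorphic near $\{\omega^*\}\times\Omega$. For large $j$, the identity theorem gives

$$F_j(e^z)=|g(v_j)|\;\mathcal G\big((\gamma_j,a(v_j)),z\big),\qquad z\in\Omega. \tag{A.2}$$

**Comparison of norms.** For real $\omega$ near $\omega^*$, let $I_1(\omega)$ be the area integral of $|\mathcal G|^2$ over $\Omega$. Let $I_2(\omega)$ be its integral over the real interval $I=[z^*-1,z^*+1]$. Both are real analytic in $\omega$. We claim that $I_1\lesssim I_2$ near $\omega^*$.

Otherwise, $(\omega^*,0)$ lies in the closure of the semianalytic set $\{(\omega,\epsilon):I_2<\epsilon I_1\}$. The curve selection lemma gives an analytic arc $(\omega(u),\epsilon(u))$ that starts at $(\omega^*,0)$ and lies in this set for $u>0$. Along the arc,

$$\mathcal G(\omega(u),z)=u^k\big(\mathcal G_0(z)+o(1)\big)$$

uniformly on $\Omega$, for some $k\ge0$ and some holomorphic $\mathcal G_0\not\equiv0$. Since $\mathcal G_0$ cannot vanish identically on $I$, the ratio $I_2/I_1$ has a positive limit. This contradicts $\epsilon(u)\to0$ and proves the claim.

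Let $\mu$ be the supremum of $|\mathcal G(\omega,\cdot)|$ on $\{|z-z^*|\le4\}$. The mean value inequality gives

$$\mu^2\lesssim I_1\lesssim I_2\le\mu\int_I|\mathcal G|,$$

so $\mu\lesssim\int_I|\mathcal G|$. The disc of radius four contains the segment $z^*+i[-\pi,\pi]$. By (A.2) and the maximum principle,

$$|F_j(0)|\le\max_{|\xi|=e^{z^*}}|F_j(\xi)|\lesssim\int_I|F_j(e^z)|\,dz\lesssim\int_0^1|F_j|,$$

with constants independent of $j$. This is a contradiction. □

### A.4. Proof of Lemma 3.4

Let $s_Q=\pm1$ be the signs in the definition of admissibility. Consider the set of $u\ge1$ for which some $a$ satisfies

$$1/u\le a_j\le u\quad\text{for all }j,\qquad u\,s_QQ_\sigma(a)\ge1\quad\text{for all }Q\in\mathcal Q_T .$$

This set is a nonempty half-line. By (F3) with $\ell=1$, its endpoint is a root of an integer polynomial of height $\tau D^{O(d^3)}$. By (F2), we can therefore choose $a$ and $B_0=\tau D^{O(d^3)}$, with $B_0\ge1$, such that

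$$|\log a_j|\le B_0,\qquad s_QQ_\sigma(a)\ge e^{-B_0},\qquad\|Q\|\le e^{B_0}.$$

Let $v$ be the sum of a maximal linearly independent set of integer generators of $\bar\sigma$. If $\nu\in\mathcal N$ is positive on $\sigma$, then $\nu\cdot v\ge1$. Put $h=10N_1B_0$. Take $z'\in hv+\bar\sigma$ and $|\eta|_\infty\le e^{-h}$, and let $Y=ae^{-z'-\eta}$.

Let $\alpha_0$ be an exponent of $Q_\sigma$. Every exponent $\alpha$ of $Q_\sigma$ satisfies $(\alpha-\alpha_0)\cdot z'=0$. Every other exponent of $Q$ satisfies $(\alpha-\alpha_0)\cdot z'\ge h$. Consequently,

$$\big|e^{\alpha_0\cdot z'}Q(Y)-Q_\sigma(a)\big|\le\|Q\|\,e^{N_1(B_0+1)}(N_1+1)e^{-h}<e^{-B_0}.$$

Thus each $Q(Y)$ has sign $s_Q$, and so $Y\in T$. The lemma follows with $b=hv-\log a$. □

### A.5. Proof of Lemma 3.5

Take $b$ and $B\ge1$ from Lemma 3.4, and write $r=m_\sigma$. Choose linearly independent integer generators $v^1,\dots,v^r$ of $F_\sigma$ from among those of $\bar\sigma$. Let $\Sigma\subset\{z_0=1\}$ be the simplex with vertices $v^j/v_0^j$.

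Some projection onto $r-1$ of the coordinates $z_1,\dots,z_p$ is injective on $\Sigma$. By the determinant formula for the volume of a simplex, its image has volume at least

$$\Big((r-1)!\prod_jv_0^j\Big)^{-1}\ge D^{-O(d^4)}.$$

When $r=1$, we interpret this volume as one.

Let $L=\log(1/t)\ge2B$, so that $L-b_0\ge L/2$. The set

$$E=b+(L-b_0)\Sigma+\{0\}\times[-e^{-B},e^{-B}]^p$$

lies in $\{z_0=L\}$, and $e^{-z}\in T$ for every $z\in E$. By Fubini's theorem, its $p$-dimensional measure is at least $(L/2)^{r-1}D^{-O(d^4)}e^{-pB}$. On $E$ we have

$$z_1+\dots+z_p\le\lambda_\sigma(L+B)+p(B+1).$$

Since the chart is injective and preserves measure,

$$V(t)\ge\int_Ee^{-(z_1+\dots+z_p)}\,dz_1\cdots dz_p .$$

Combining these bounds and enlarging $B$ proves the lemma. □

### A.6. Proof of Lemma 3.6

Let $\mathcal Q$ be the union of the families $\mathcal Q_T$ over all charts. Call $Y\in(0,\infty)^{p+1}$ *$\delta$-nondegenerate* if

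$$|Q(Y)|\ge\delta\sum_\alpha|q_\alpha|Y^\alpha\qquad\text{for every }Q=\sum_\alpha q_\alpha Y^\alpha\in\mathcal Q .$$

Write $S_t$ for the fiber of $S$ over $t$.

**Step 1.** *There is $\delta>0$ such that, for almost every small $t$, at least half of the volume of $S_t$ is covered by images of $\delta$-nondegenerate points of chart domains.*

For $x\in S$, let $y_i$ be the distance from $x_i$ to the nearest real root of $P_i(x_{<i},\cdot)$. Since zero is a root, $0<y_i\le x_i$ almost everywhere. The nearest roots determine a chart whose domain contains $(t,y)$ and which maps this point to $x$.

Test the equation $L_iV_i=0$ against products of a function of $x_{<i}$ and a function of $x_i$, taking the latter from a countable dense family. This shows that, for almost every $x_{<i}$, the function $V_i(x_{<i},\cdot)$ solves the ordinary differential equation in the sense of distributions. Between consecutive real roots of $P_i$, it therefore agrees almost everywhere with a classical solution.

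The open complex disc of radius $y_i$ about $x_i$ contains no root of $\Delta_i$, so this solution extends holomorphically to the disc. By (F4), Lemma 3.3 applies to $f((x_{\le i},r),\xi)=V_i(x_{<i},x_i+r\xi)$. Taking $r=y_i$ gives

$$y_i\,V_i(x_{\le i})\le A\,V_{i-1}(x_{<i})\qquad\text{almost everywhere.} \tag{A.3}$$

Fix $t$ outside a null set and draw a point uniformly from $S_t$. The conditional density of $x_i$ given $x_{<i}$ is $V_i/V_{i-1}$. The map $x_i\mapsto y_i$ has slope $\pm1$ and takes each value at most $2\deg P_i$ times. By (A.3), the conditional density of $y_i$ is at most $A'/y_i$, where $A'$ does not depend on $t$ or $x_{<i}$.

Expand each $Q\in\mathcal Q$ in the variables $y_{i+1},\dots,y_p$, and let $\mathcal Q_i$ be the finite set of coefficients. In particular $\mathcal Q_p=\mathcal Q$. Conditioning on $x_{<i}$ fixes $t,y_1,\dots,y_{i-1}$, so each $q\in\mathcal Q_i$ becomes a polynomial in $y_i$.

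For $0<\beta<1$, call stage $i$ *bad* if $|y_i-\rho|<\beta y_i$ for a complex root $\rho$ of one of these polynomials that is not identically zero. In that case $y_i$ lies between $|\rho|/(1+\beta)$ and $|\rho|/(1-\beta)$. The probability that stage $i$ is bad is thus at most

$$A'\,|\mathcal Q_i|\,N_1\log\frac{1+\beta}{1-\beta}.$$

Choose $\beta$, independently of $t$, so that this is at most $1/(2p)$ for every $i$. With probability at least one half, no stage is bad.

On this event, $|y_i-\rho|\ge(\beta/3)(y_i+|\rho|)$ for every root $\rho$. Factoring $q=\sum_kq_ky_i^k$ into linear factors gives

$$|q|\ge(\beta/3)^{N_1}\sum_k|q_k|\,y_i^k,\qquad q_k\in\mathcal Q_{i-1}.$$

For small $t$, each $q=\sum_kq_kt^k$ in $\mathcal Q_0$ also satisfies $|q(t)|\ge\frac12\sum_k|q_k|t^k$. Applying these inequalities from $i=p$ down to $i=0$ proves Step 1, with $\delta=\frac12(\beta/3)^{pN_1}$.

**Step 2.** *For each chart there is $r<\infty$ such that, if $e^{-z}\in T$ is $\delta$-nondegenerate, then $z$ is within distance $r$ of a cone admissible for $T$.*

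Otherwise, choose such points $z^k$ with no admissible cone within distance $k$. After passing to a subsequence, each sequence $\nu\cdot z^k$, $\nu\in\mathcal N$, is bounded or tends to $\pm\infty$. Let $U$ be the span of those $\nu$ for which it is bounded.

The orthogonal projection of $z^k$ onto $U$ is bounded. On the projection of $z^k$ onto $U^\perp$, each form $\nu\in\mathcal N$ either vanishes or tends to $\pm\infty$. These projections therefore lie in one cone $\sigma$ for all large $k$, and $z^k$ stays at bounded distance from $\sigma$.

At $Y^k=e^{-z^k}$, the ratio of any monomial of $Q-Q_\sigma$ to any monomial of $Q_\sigma$ tends to zero. By nondegeneracy, $Q_\sigma(Y^k)$ and $Q(Y^k)$ have the same nonzero sign for large $k$. Hence $\sigma$ is admissible, with $a=Y=Y^k$. This is a contradiction.

**Step 3.** *Volume near a cone.*

Let $\sigma$ be admissible, and let $L=\log(1/t)$ be large. Let $E$ be the set of $z$ with $z_0=L$ that lie within distance $r$ of $\sigma$. If $z_0=0$ on $\sigma$, then $E$ is empty. Suppose that $z_0>0$ on $\sigma$.

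Every generator of $\bar\sigma$ outside $F_\sigma$ has $\ell_\sigma>0$. Therefore $\operatorname{dist}(z,F_\sigma)\lesssim\ell_\sigma(z)$ on $\bar\sigma$. The polytope $F_\sigma\cap\{z_0=1\}$ is bounded. It follows that, for $j\ge0$, a point of $E$ with $\ell_\sigma\le j$ is at distance $\lesssim j+1$ from $F_\sigma\cap\{z_0=L\}$.

This last polytope has dimension $m_\sigma-1$ and diameter $\lesssim L$. So the part of $E$ where $\ell_\sigma\le j$ has measure $\lesssim(j+1)^pL^{m_\sigma-1}$. Also, $\ell_\sigma$ is bounded below on $E$, uniformly in $L$. Summing over $j$ gives

$$\int_Ee^{-(z_1+\dots+z_p)}\,dz=t^{\lambda_\sigma}\int_Ee^{-\ell_\sigma(z)}\,dz\ \lesssim\ t^{\lambda_\sigma}L^{m_\sigma-1}.$$

Together, the three steps show that, for almost every small $t$,

$$V(t)\lesssim\sum_{T,\sigma}t^{\lambda_\sigma}L^{m_\sigma-1},$$

where the finite sum runs over charts and their admissible cones with $z_0>0$. By Lemma 3.5, every summand is $\lesssim V(t)$. Comparison with (2.1) shows that the dominant summand has $(\lambda_\sigma,m_\sigma)=(\lambda,m)$. □

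### A.7. Proof of Proposition 4.1

We use the representation by exponential variables from [5]. Write $K=\prod_jw_j^{k_j}$ and $\varphi=\prod_jw_j^{h_j}$. Then

$$\mathcal Z(n)=\prod_j(h_j+1)^{-1}\cdot\mathbb E\exp(-ne^{-X}),$$

where $X$ is a sum of independent exponential variables with rates $\lambda_j=(h_j+1)/k_j$, over those $j$ with $k_j>0$. The rates lie in $[1/D,D+1]$. Exactly $m$ of them equal $\lambda$, and the others exceed $\lambda$ by at least $D^{-2}$.

Keeping only the $m$ variables of rate $\lambda$ gives

$$\mathbb E\exp(-ne^{-X})\ge e^{-1}\,\mathbb P(X>\log n)\ge e^{-1}n^{-\lambda}\frac{(\lambda\log n)^{m-1}}{(m-1)!}.$$

Conditioning on the other variables shows that the density of $X$ at $s>0$ is at most

$$\lambda^ms^{m-1}e^{-\lambda s}\prod_{\lambda_j>\lambda}\frac{\lambda_j}{\lambda_j-\lambda}\ \le\ D^{O(d)}s^{m-1}e^{-\lambda s}.$$

Substitute $s=\log n+v$ and use $s\le(1+|v|)\log n$. Then

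$$\mathbb E\exp(-ne^{-X})\le D^{O(d)}\,n^{-\lambda}(\log n)^{m-1}\int_{\mathbb R}(1+|v|)^de^{-\lambda v-e^{-v}}\,dv .$$

The last integral is at most $e\,d!\,D^{d+1}+\Gamma(\lambda+d)$. Taking logarithms proves both bounds. □

### A.8. Proof of Proposition 4.2

Let $a_j^*=H^{-q^{j-1}}$ and $\xi=(Ha_1-1,\ a_2-a_1^q,\ \dots,\ a_k-a_{k-1}^q)$. The map $a\mapsto\xi$ is injective with Jacobian $H$, and $K_0=|\xi|^2$. Since $a_j^*\le1/2$, we have $|a^q-(a_j^*)^q|\le2|a-a_j^*|$ for $a\in[0,1]$. By induction, $|a_k-\varepsilon|\le2^k|\xi|_1$. Therefore

$$\int_{[0,1]^k}e^{-nK_0}\big(1+\sqrt n\,|a_k-\varepsilon|\big)\,da\le e^{O(k)}n^{-k/2}/H. \tag{A.4}$$

Put $h=1/(4\sqrt n)$ and define the box

$$\mathcal A=\{0\le a_1-a_1^*\le h/H,\ \ 0\le a_j-a_j^*\le h\ \text{ for }j\ge2\}.$$

It has volume $h^k/H$. On $\mathcal A$ we have $nK_0\le k$ and $\varepsilon\le a_k\le\varepsilon+h\le3/4$.

Write $\mathcal Z_i(n)=\int e^{-nK_0(a)}J_i(a_k)\,da$, where $J_i$ is the integral over $u$. We use the fact that $\int_0^1e^{-nc^2u^2}du$ is within absolute constant factors of $(1+|c|\sqrt n)^{-1}$.

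**The first model.** Here $J_1(a_k)$ is within absolute constant factors of $(1+a_k\sqrt n)^{-1}$. Restricting the integral to $\mathcal A$ gives the lower bound. The upper bound follows from (A.4) and

$$1+\varepsilon\sqrt n\le(1+a_k\sqrt n)\big(1+\sqrt n\,|a_k-\varepsilon|\big).$$

**The second model.** The density of $v=u_1^2+u_2^2+u_3^2$ on $[0,3]$ is at most $\frac\pi4\sqrt v$, with equality on $[0,1]$. Up to absolute constant factors, $\sqrt n\,J_2(a_k)$ is the integral of this density against $(n^{-1/2}+|v-a_k^2|)^{-1}$.

We always have $\sqrt v\le a_k+|v-a_k^2|^{1/2}$. For $v\ge a_k^2$, the reverse inequality holds up to a factor of two. Hence $\sqrt n\,J_2(a_k)=O(1+a_k\log n)$ for all $a_k\in[0,1]$. Integrating over $v\in[a_k^2,1]$ gives a matching lower bound when $a_k\le3/4$.

Restricting to $\mathcal A$ now gives the lower bound for $\mathcal Z_2$. The upper bound follows from (A.4) and

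$$1+a_k\log n\le(1+\varepsilon\log n)\big(1+\sqrt n\,|a_k-\varepsilon|\big).$$

**The ELBO.** For the two models, use the uniform distributions on the boxes

$$\mathcal A\times\big[0,(1+\varepsilon\sqrt n)^{-1}\big]\qquad\text{and}\qquad\mathcal A\times[0,1]^3\times[0,n^{-1/2}].$$

These are product distributions, and $nK_i=O(d)$ on their supports. Each ELBO is therefore the log volume of the box, up to $O(d)$. The first matches $\log\mathcal Z_1(n)$ up to $O(d)$ for all $n\ge3$. The second matches $\log\mathcal Z_2(n)$ up to $O(d)$ whenever $\varepsilon\log n\le1$. Since every ELBO is at most the log evidence, the same holds for the optimal mean-field ELBO. □
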